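# A short proof of Hildebrand's openness theorem for the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hildebrand showed that the copositive matrices with a prescribed extended minimal zero support set $\mathcal E$ form a relatively open subset $S_{\mathcal E}$ of a determinantal algebraic set $Z_{\mathcal E}$. We give a short, self-contained proof of this theorem in full generality. It rests on one compactness bound and one operation: subtracting a multiple of a vector from a nonnegative vector until an entry vanishes. This operation locates the zeros of a nearby matrix in $Z_{\mathcal E}$, shows that the matrix is copositive, and excludes further minimal zeros. The proof also yields an explicit radius for the neighbourhood on which $S_{\mathcal E}$ and $Z_{\mathcal E}$ agree.

**Keywords:** copositive matrix, minimal zero, extended support, perturbation bound

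## 1 Introduction

The *copositive cone* $\mathcal{COP}^n$ consists of the real symmetric $n\times n$ matrices whose quadratic form is nonnegative on the orthant $\mathbb R^n_+$. Its geometry near a matrix $A$ is governed by the *zeros* of $A$, the non-zero vectors of the orthant at which the form vanishes. Zeros with inclusion-minimal support were studied in [4], and Dickinson and Hildebrand [2] used them to describe the minimal face of $A$.

In [5] Hildebrand recorded, for each minimal zero $u$, both the support of $u$ and the positions where $Au$ vanishes. The resulting collection $\mathcal E$ of pairs of index sets forces certain submatrices of $A$ to be rank deficient. His main result [5, Theorem 2.2] is a local converse: a symmetric matrix that is close enough to $A$ and satisfies these rank conditions is copositive and has the same collection $\mathcal E$. This result underlies the analysis of the extremal $6\times6$ copositive matrices in [6]. Kostyukova [7, Theorem 4.2] proved a related statement on the persistence of copositivity, for different equations and under non-degeneracy assumptions.

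The only earlier proof of the full theorem known to us is the one in [5]. It has three stages. The minimal zeros are first carried over to the perturbed matrix, using their characterization by positive semi-definite submatrices of co-rank 1 and the continuity of eigenvalues and kernels. Copositivity is then proved by contradiction, through a sequence of quadratic programs, the limits of their minimizers and Lagrange multipliers, and a decomposition of the limiting zero into minimal zeros. A further subsequence argument excludes new minimal zeros.

We keep these three stages, but carry out all of them with one elementary operation, which we call *reduction*. No eigenvalues, multipliers, subsequences or structure theorems on minimal zeros are needed, and no result on copositive matrices is imported.

Reduction itself is classical. It is the step in the usual proof of Carathéodory's theorem, and it lies behind the decomposition of zeros in [4, Corollary 3.4]. The idea of certifying copositivity of $B$ by vectors $z$ for which $Bz$ is nonnegative on suitable index sets is also known, from Gaddum's criterion [3] and Dickinson's certificate [1]. Our second stage is an instance of that idea. What we add is to combine reduction with a uniform lower bound on the cone of nonnegative vectors whose support contains no minimal zero support. This gives the one-line estimate (3) for the displacement of a minimal zero, and makes the other two stages immediate.

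Section 1.1 fixes the notation, and Section 2 contains the whole proof (Theorem 2.3). In Section 3 we read off the size of the neighbourhood (Corollary 3.1) and give two examples. Section 4 mentions some remaining questions.

### 1.1 Notations and definitions

We mostly use the notation of [5]. We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices and $e_j$ for the standard basis vectors. Vector inequalities hold entry by entry. For any $x\in\mathbb R^n$ let $\operatorname{supp}x=\{i\mid x_i\ne0\}$. Given index sets $I,J\subset\{1,\dots,n\}$, the symbols $\overline I$, $x_I$ and $B_{I\times J}$ denote the complement, the sub-vector and the submatrix. The sign $\subset$ allows equality.

We use the norms $\|x\|=\sum_i|x_i|$ and $\|B\|=\max_{i,j}|B_{ij}|$, so that $|x^TBy|\le\|B\|\,\|x\|\,\|y\|$. Put $\Delta=\{x\ge\mathbf 0\mid\|x\|=1\}$.

**Definition 1.1** (see [4, 5]). A *zero* of $A\in\mathcal{COP}^n$ is a non-zero vector $u\ge\mathbf 0$ with $u^TAu=0$. It is *minimal* if no zero of $A$ has its support strictly contained in $\operatorname{supp}u$. Its *extended support* is the pair $(\operatorname{supp}u,\operatorname{comp}u)$, where $\operatorname{comp}u=\{j\mid(Au)_j=0\}$. The extended supports of all minimal zeros form the *extended minimal zero support set* of $A$.

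For a collection $\mathcal E=\{(I_\alpha,J_\alpha)\}_{\alpha=1,\dots,m}$ of pairs of index sets, possibly empty, let

$$S_{\mathcal E}=\{B\in\mathcal{COP}^n\mid B\text{ has extended minimal zero support set }\mathcal E\},$$

$$Z_{\mathcal E}=\{B\in\mathcal S^n\mid B_{I_\alpha\times J_\alpha}\text{ is rank deficient for all }\alpha\}.$$

When $I_\alpha\subset J_\alpha$, rank deficiency of $B_{I_\alpha\times J_\alpha}$ means that its rows are linearly dependent. As $B$ is symmetric, this says that some $z\in\mathbb R^n$ satisfies

$$z\ne\mathbf 0,\qquad\operatorname{supp}z\subset I_\alpha,\qquad(Bz)_{J_\alpha}=\mathbf 0.\tag{1}$$

## 2 Openness of $S_{\mathcal E}$ by reduction

We begin with two standard facts, proved here for completeness.

**Lemma 2.1.** *Every zero $u$ of a copositive matrix $A$ satisfies $Au\ge\mathbf 0$ and $\operatorname{supp}u\subset\operatorname{comp}u$. Consequently $S_{\mathcal E}\subset Z_{\mathcal E}$ for every $\mathcal E$.*

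*Proof.* For all $t>0$ we have $0\le(u+te_j)^TA(u+te_j)=2t(Au)_j+t^2A_{jj}$, whence $(Au)_j\ge0$. The terms of $\sum_ju_j(Au)_j=0$ are thus nonnegative, so they all vanish. For the last claim, take the minimal zeros as the vectors $z$ in (1). □

Let $x\ge\mathbf 0$, and let $z$ be a vector with $\operatorname{supp}z\subset\operatorname{supp}x$ and at least one positive entry. The *reduction of $x$ by $z$* is the vector

$$y=x-tz,\qquad t=\min\{x_i/z_i\mid z_i>0\}>0.$$

**Lemma 2.2.** *The reduction satisfies $y\ge\mathbf 0$ and $\operatorname{supp}y\subsetneq\operatorname{supp}x$. If $B\in\mathcal S^n$ and $Bz\ge\mathbf 0$, then also $y^TBy\le x^TBx$.*

*Proof.* The first assertion holds by the choice of $t$. For the second, $x^TBx-y^TBy=t\,(x+y)^TBz\ge0$. □

**Theorem 2.3** (Hildebrand [5, Theorem 2.2]). *If $A\in\mathcal{COP}^n$ has extended minimal zero support set $\mathcal E=\{(I_\alpha,J_\alpha)\}_{\alpha=1,\dots,m}$, then $U\cap S_{\mathcal E}=U\cap Z_{\mathcal E}$ for some neighbourhood $U$ of $A$ in $\mathcal S^n$.*

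*Proof.* Let $B\in Z_{\mathcal E}$ and $\varepsilon=\|B-A\|$. By Lemma 2.1 it suffices to show that $B\in S_{\mathcal E}$ whenever $\varepsilon$ is below a threshold depending only on $A$. Consider

$$K=\{y\ge\mathbf 0\mid\operatorname{supp}y\text{ contains none of the sets }I_\alpha\}.$$

This is a union of faces of the orthant, hence a closed cone. By the definition of minimal zeros, $K$ contains no zero of $A$, and it contains every $y\ge\mathbf 0$ whose support is a proper subset of some $I_\alpha$. The form of $A$ is thus positive on the compact set $K\cap\Delta$, say at least $2c>0$. For $\varepsilon\le c$ we obtain

$$y^TBy\ge c\,\|y\|^2\qquad\text{for all }y\in K.\tag{2}$$

*Step 1: the zeros persist.* Fix $\alpha$, and let $u^\alpha\in\Delta$ be a minimal zero of $A$ with extended support $(I_\alpha,J_\alpha)$. Take $z$ as in (1), with its sign chosen so that it has a positive entry. Let $y=u^\alpha-v^\alpha$, where $v^\alpha=tz$, be the reduction of $u^\alpha$ by $z$. Then $\operatorname{supp}y\subsetneq I_\alpha\subset J_\alpha$. Hence $y\in K$, and both $Bv^\alpha$ and $Au^\alpha$ vanish on $\operatorname{supp}y$. Therefore

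$$c\,\|y\|^2\le y^TBy=y^TBu^\alpha=y^T(B-A)u^\alpha\le\varepsilon\|y\|,\tag{3}$$

which gives $\|u^\alpha-v^\alpha\|\le\varepsilon/c$.

Now $u^\alpha$ is positive on $I_\alpha$, and $Au^\alpha$ is positive on $\overline{J_\alpha}$ by Lemma 2.1. For small $\varepsilon$ the same is then true of $v^\alpha$ and $Bv^\alpha$, whose other entries vanish by construction. So, below a threshold depending only on $A$, we have for all $\alpha$

$$v^\alpha\ge\mathbf 0,\qquad\operatorname{supp}v^\alpha=I_\alpha,\qquad Bv^\alpha\ge\mathbf 0,\qquad\operatorname{supp}(Bv^\alpha)=\overline{J_\alpha}.\tag{4}$$

*Step 2: $B$ is copositive.* Any $x\ge\mathbf 0$ outside $K$ has some $I_\alpha$ in its support, and can be reduced by $v^\alpha$. By Lemma 2.2 this shrinks the support and does not increase $x^TBx$. After at most $n$ reductions we reach $K$, where the form of $B$ is nonnegative by (2). Hence $B\in\mathcal{COP}^n$.

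*Step 3: the minimal zeros of $B$ are the positive multiples of the $v^\alpha$.* Each $v^\alpha$ is a zero of $B$, since $I_\alpha\subset J_\alpha$. It is minimal, because nonnegative vectors with strictly smaller support lie in $K$, where $B$ has no zero by (2). Conversely, a minimal zero $x$ of $B$ lies outside $K$, so it has a reduction $y=x-tv^\alpha$ for some $\alpha$. This vector has strictly smaller support, and $0\le y^TBy\le x^TBx=0$. Minimality of $x$ forces $y=\mathbf 0$, that is, $x=tv^\alpha$.

By (4) the extended support of $v^\alpha$ is $(I_\alpha,J_\alpha)$. Thus $B\in S_{\mathcal E}$. □

**Corollary 2.4** ([5, Corollary 2.3]). *For every collection $\mathcal E$, the set $S_{\mathcal E}$ is relatively open in $Z_{\mathcal E}$.*

*Proof.* Apply Theorem 2.3 at each point of $S_{\mathcal E}$. □

## 3 Size of the neighbourhood

Since the proof is direct, its constants can be tracked. We keep the notation $A$, $\mathcal E$, $K$, $u^\alpha$ from above. Multiplying $A$ by a positive number does not change $\mathcal E$, so we may normalize $A$.

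**Corollary 3.1.** *Let $A\in S_{\mathcal E}$ with $\|A\|\le1$. Choose $\mu,\delta\in(0,1]$ such that $y^TAy\ge\mu\|y\|^2$ on $K$ and all non-zero entries of the vectors $u^\alpha\in\Delta$ and $Au^\alpha$ are at least $\delta$. Then every $B\in Z_{\mathcal E}$ with*

$$\|B-A\|<\frac{\mu\delta}{3}$$

*belongs to $S_{\mathcal E}$. Moreover, such a matrix $B$ has minimal zeros $v^\alpha$ with extended supports $(I_\alpha,J_\alpha)$ and $\|v^\alpha-u^\alpha\|\le\frac{3}{2\mu}\|B-A\|$.*

*Proof.* As $\varepsilon=\|B-A\|<\mu/3$, inequality (2) holds with $c=2\mu/3$. Then (3) gives $\|v^\alpha-u^\alpha\|\le3\varepsilon/(2\mu)<\delta/2$. Since $\|B\|\le4/3$, every entry of

$$Bv^\alpha-Au^\alpha=(B-A)u^\alpha+B(v^\alpha-u^\alpha)$$

has absolute value less than $\frac\delta3+\frac43\cdot\frac\delta2=\delta$. Hence (4) holds, and Steps 2 and 3 apply. □

### 3.1 Examples

*The Horn matrix:* Take indices modulo 5. Let $H\in\mathcal{COP}^5$ have entries $H_{ij}=-1$ for $j=i\pm1$ and $H_{ij}=1$ otherwise. Its minimal zeros in $\Delta$ are $u^i=\frac12(e_i+e_{i+1})$, and $Hu^i=e_{i+3}$. The support of a vector $y\in K$ contains no two neighbouring indices, so $y^THy=\|y\|^2$. We may take $\mu=1$ and $\delta=\frac12$. Thus $S_{\mathcal E}$ and $Z_{\mathcal E}$ agree on the ball $\|B-H\|<\frac16$.

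*Matrices of order two:* For $\mu,\delta\in(0,1]$ the matrix

$$A=\begin{pmatrix}0&\delta\\ \delta&\mu\end{pmatrix}$$

satisfies the hypotheses of Corollary 3.1, with $\mathcal E=\{(\{1\},\{1\})\}$. Here $Z_{\mathcal E}$ is the plane $B_{11}=0$, and $S_{\mathcal E}$ is the part of it where $B_{12}>0$ and $B_{22}>0$. The largest admissible radius is $\min(\mu,\delta)$. Hence neither parameter can be dropped from the bound, and if one of them equals 1 the bound is optimal up to the factor 3.

## 4 Open problems

We have not determined whether $\mu\delta$ is the best possible order of the radius in Corollary 3.1 when both parameters are small. Our argument is also local, and does not address the global questions raised in [5, Section 4], such as the irreducibility of the sets $S_{\mathcal E}$ and whether they stratify $\mathcal{COP}^n$.
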